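# Packing Broadcast Trees with Congestion Two, and Maximum Lifetime with Omnidirectional Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an omnidirectional antenna, one transmission serves every node within its range. We study the maximum number $k^*$ of broadcast rounds that a directed $n$-node network can perform when weights and batteries are arbitrary and packets cannot be split. Nutov and Segal asked for a non-trivial approximation in this model. We give a randomized algorithm, with expected polynomial running time, that finds $\Omega(\varepsilon k^*/\log^7 n)$ rounds and exceeds each battery by a factor of at most $2+\varepsilon$. If no transmission costs more than a third of the sender's battery, it finds $\Omega(k^*/\log^7 n)$ rounds and exceeds no battery. The factor $2$ is the exact threshold: with any smaller factor, it is NP-hard to come within $n^{1/2-\varepsilon}$ of $k^*$.

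The algorithm rests on an approximate version of Edmonds' branching theorem for hyperarcs with one tail and many heads. In particular, a digraph that is $k$-node-connected from a root has $\Omega(k/\log^7 n)$ spanning arborescences such that every non-root node is internal in at most two of them. It need not have two internally disjoint ones, even for $k=\Omega(\sqrt n)$.

**Index terms:** Network lifetime, Omnidirectional antennas, Arborescence packing, Directed hypergraphs, Approximation algorithms.

## 1 Introduction

The nodes of a wireless ad-hoc network relay messages for one another, and they run on batteries. Repeating one broadcast tree drains its internal nodes while its leaves stay idle. A long-lived network therefore needs many trees that share the work. Edmonds' theorem supplies such trees when the scarce resource is link capacity. This paper treats the case where the resource is a radio transmission, which serves many links at once.

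### 1.1 The model

Node $u$ hears node $v$ if $v$ transmits with power at least $w(v,u)$. We use the model of Nutov and Segal [12], with omnidirectional antennas in place of unidirectional ones:

- Links are directed, and the weights $w(v,u)\ge 0$ are arbitrary.
- A transmission with power $p$ costs $p$, however many nodes hear it.
- Packets cannot be split, and each round may use its own tree.
- Reception is free, and interference is avoided by scheduling.

### 1.2 Formal definition of the problems

An *arborescence* is a spanning directed tree with a path from its root to every node. For an arborescence $T$ let $p_T(v)=\max\{w(v,u):(v,u)\in T\}$, with $p_T(v)=0$ at leaves.

**Omnidirectional Maximum Lifetime Broadcast**
*Instance:* A digraph $G=(V,E)$ on $n$ nodes, weights $w$, batteries $\{b(v):v\in V\}$, and a root $r$.
*Objective:* Find as many arborescences $T_1,T_2,\dots$ rooted at $r$ as possible, so that $\sum_i p_{T_i}(v)\le b(v)$ for all $v$.

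Let $k^*$ be the optimum. We assume that no arborescence has weight zero, so $k^*$ is finite. We delete every edge with $w(v,u)>b(v)$, and write $w_{\max}(v)$ for the largest weight of a remaining edge leaving $v$.

**Definition 1.1** *A* hyperarc *$e$ has one tail and a set $h(e)$ of heads. It* hits *a set $X$ if $h(e)\cap X\ne\emptyset$, and* misses *$X$ otherwise. It* enters *$X$ if it hits $X$ and its tail is outside $X$. A path may step from the tail of a hyperarc to any of its heads. A set of hyperarcs is* spanning *if it contains a path from $r$ to every node. A hypergraph, possibly with parallel hyperarcs, is* $k$-outconnected from $r$ *if at least $k$ hyperarcs enter every nonempty $X\subseteq V\setminus\{r\}$.*

### 1.3 Previous work

Park and Sahni [14] introduced the integral lifetime problem, and Elkin et al. [7] gave approximation algorithms for several variants. Nutov and Segal [12] approached unidirectional antennas through Edmonds' theorem [5], and named the omnidirectional case as a main open question.

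The fractional omnidirectional problem is NP-hard [13] and has an $O(\log n)$-approximation, due to Călinescu et al. [1]. Randomized rounding [15] then gives a polylogarithmic ratio for the integral problem, but only if every battery lasts for $\Omega(\log n/\log\log n)$ transmissions or is exceeded by such a factor. With a constant factor, its guarantee is polynomial in $n$.

For undirected graphs with unit weights and batteries, the problem is essentially the packing of connected dominating sets. The closest earlier result is by Censor-Hillel, Ghaffari and Kuhn [3], who found $\Omega(k/\log^5 n)$ disjoint such sets in every $k$-connected undirected graph. This was improved to $\Omega(k/\log^2 n)$ in [2]. Fractional packings with node capacities are treated in [8].

Edmonds' theorem extends exactly to hyperarcs with many tails and one head [10], which is the reverse of our situation. Congestion two is also known to help in disjoint path problems [4, 6].

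### 1.4 Our contributions

All our algorithms are randomized, always return a correct answer, and run in expected polynomial time.

**Theorem 1.1** *For every $\varepsilon\in(0,1]$,* Omnidirectional Maximum Lifetime Broadcast *admits an algorithm that finds $\Omega(\varepsilon k^*/\log^7 n)$ arborescences in which each node $v$ spends at most $\varepsilon\, b(v)+2w_{\max}(v)$ in total.*

**Corollary 1.2** *Ratio $\Omega(\varepsilon/\log^7 n)$ is achievable with batteries $(2+\varepsilon)b$. If $w_{\max}(v)\le b(v)/3$ for all $v$, then ratio $\Omega(1/\log^7 n)$ is achievable with batteries $b$.*

**Proof:** Use $w_{\max}\le b$ for the first claim, and take $\varepsilon=1/3$ for the second. $\square$

**Theorem 1.3** *For every fixed $\varepsilon>0$ it is NP-hard to distinguish instances with $k^*\ge n^{1/2-\varepsilon}$ from instances that allow only one round even after all batteries are multiplied by any factor smaller than $2$. This holds with unit weights and with $b(v)=1$ for all $v\neq r$.*

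| Batteries available | Weights | Result |
|---|---|---|
| $\beta b$, where $1\le\beta<2$ | unit | NP-hard within $n^{1/2-\varepsilon}$ |
| $(2+\varepsilon)b$ | arbitrary | ratio $\Omega(\varepsilon/\log^7 n)$ |
| $b$ | $w_{\max}\le b/3$ | ratio $\Omega(1/\log^7 n)$ |

Table 1: Our results, measured against the optimum for batteries $b$.

Theorem 1.1 follows from our main structural result.

**Theorem 1.4** *A hypergraph with $n$ nodes and $m$ hyperarcs that is $k$-outconnected from $r$ has $\Omega(k/\log^7(n+m))$ spanning sets such that every hyperarc lies in at most two of them. They can be found in expected polynomial time.*

Call a digraph *$k$-connected from $r$*, for $k\le n$, if after deleting fewer than $k$ non-root nodes every remaining node is reachable from $r$.

**Corollary 1.5** *Such a digraph has $\Omega(k/\log^7 n)$ arborescences rooted at $r$ in which every node other than $r$ is internal at most twice.*

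**Proof:** Give each node a hyperarc to its out-neighbors, and take $k$ copies of the hyperarc of $r$. This hypergraph is $k$-outconnected from $r$. $\square$

To prove Theorem 1.4 we take two copies of every hyperarc. One copy carries flows, and the other is sampled at random. We partition the nodes into pieces so that each random sample reaches all pieces from some piece. One flow then delivers the messages to these starting pieces, and we recurse inside every piece. The difficulty is to keep the flows of different recursion levels disjoint.

Three ingredients have known origins. Merging components with a fresh sample in each round follows [3]. The uncrossing arguments follow Lovász's proof of Edmonds' theorem [11]. Our pairwise intersecting "cores" resemble tangles [16].

Section 2 constructs a hierarchy that guides the recursion, and Section 3 develops the tools for one level. Theorem 1.4 is proved in Section 4, and Theorems 1.1 and 1.3 in Section 5.

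## 2 A Hierarchy of Clusters

Fix a hypergraph as in Theorem 1.4, with $n\ge2$. For a large absolute constant $C$, set

$$\ell=\lceil\log_2(n+m)\rceil,\quad \eta=\frac{k}{\ell^2},\quad \delta=\frac1{16\ell^2},\quad q=16\ell^3,\quad \lambda=\frac{\eta}{2q},\quad t=\Big\lfloor\frac{k}{C\ell^7}\Big\rfloor .$$

We will find $t$ spanning sets. One spanning set always exists, so assume $t\ge1$. Then $\ell\ge2$, $\delta k=\eta/16$, and $12t\ell\le\lambda\le\eta/16$.

Replacing each hyperarc by a node of capacity one shows that Menger's theorem and minimum cut algorithms apply to hypergraphs. The number of hyperarcs entering $X$ is submodular in $X$. Indeed, one hyperarc contributes the indicator that $X$ contains its tail or one of its heads, minus the indicator that $X$ contains its tail.

**Definition 2.1** *A* hierarchy *is a laminar family of node sets, called* clusters*, that contains all singletons. Each cluster $S$ has a nonempty* anchor set *$D_S\subseteq S$. The* children *of $S$ are the maximal clusters properly contained in it. The* depth *of $S$ is the number of clusters properly containing it.*

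Every cluster $S$ gives weights $x_S(e)\in[0,1]$ to the hyperarcs. If $r\in S$, they are all zero. Otherwise, for each $v\in D_S$ fix $k$ hyperarc-disjoint paths from $r$ to $v$. On each path select the last hyperarc whose tail is outside $S$. Let $x_S(e)$ be the fraction of the nodes $v\in D_S$ for which $e$ is selected.

Hyperarcs of positive weight are the *legs* of $S$. For a node set $W$, let $x_S(W)$ be the weight of the legs with tail in $W$. Thus $x_S(S)=0$, and $x_S(V)=k$ if $r\notin S$.

For $X\subseteq S$, let $d_S(X)$ be the number of hyperarcs that enter $X$ and have their tail in $S$.

**Definition 2.2** *A nonempty set $X\subseteq S$ is a* core *of $S$ if $d_S(X)\le\lambda$. A core is* large *if $|D_S\setminus X|\le\delta|D_S|$. A nonempty family of children of $S$, with union $U$, is* closed *if $x_N(S\setminus U)\le\eta$ for every member $N$.*

If $X$ is a core of $S$ and meets a cluster $N\subseteq S$, then $X\cap N$ is a core of $N$. We want every cluster to have two properties.

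- **(H1)** Any two closed families of its children have a common member.
- **(H2)** All its cores are large.

A *witness at $S$* is a pair of families violating (H1) or a core violating (H2).

**Lemma 2.1** *Let $S$ be a cluster.*

1. *Any two large cores of $S$ intersect.*
2. *The legs of $S$ that miss a given large core weigh at most $\eta/8$.*
3. *Let $|S|>1$ and $\emptyset\ne X\subseteq S$, with $d_S(X)\le\eta/2$. Suppose that $X\cap N$ is a large core of $N$ for every child $N$ meeting $X$. Then these children form a closed family.*

**Proof:** The first claim holds because $\delta<1/2$.

For the second, let $X$ be the core. Anchor nodes outside $X$ contribute at most $\delta k$. For an anchor node in $X$, a path whose selected hyperarc misses $X$ later enters $X$ from inside $S$, so there are at most $\lambda$ such paths. The total is at most $\delta k+\lambda\le\eta/8$.

For the third, let $N$ meet $X$, and take a leg of $N$ whose tail is in a child disjoint from $X$. It either misses $X\cap N$ or is counted by $d_S(X)$. Such legs weigh at most $\eta/8+\eta/2$. $\square$

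**Lemma 2.2** *Given at most $q$ cores of $S$ with empty intersection, we can find in polynomial time a violation of (H1) at $S$ or a witness at a cluster properly contained in $S$.*

**Proof:** Take a minimal subfamily $X_1,\dots,X_j$ with empty intersection. Then $j\ge2$ and $|S|>1$. If some child $N$ meets every $X_i$, recurse on the cores $X_i\cap N$.

Otherwise let $V_i=\bigcap_{g\ne i}X_g$, which is nonempty. A child that meets $V_i$ is disjoint from $X_i$, and hence from every other $V_{i'}$. Also, $d_N$ of an intersection is at most the sum of the values of $d_N$. Summing over the children $N$, we get

$$\sum_i\sum_N d_N(V_i\cap N)\le\sum_g\sum_N d_N(X_g\cap N)\le\sum_g d_S(X_g)\le j\lambda .$$

So for some $i$, every nonempty set $V_i\cap N$ is a core of $N$. Moreover, $d_S(V_i)\le q\lambda=\eta/2$.

If one of the cores $V_i\cap N$ or $X_i\cap N$ is not large, it is a witness. Otherwise, by Lemma 2.1(3), the children meeting $V_i$ and the children meeting $X_i$ are two disjoint closed families. $\square$

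We never test (H1) and (H2) in full. We repair the hierarchy when the main algorithm encounters a witness.

**Theorem 2.3** *We can maintain a hierarchy that contains $V$ and has depth at most $3\ell$, updating it whenever a witness is supplied. The construction and each update take polynomial time, and at most $4qn^{11}$ updates can occur. In particular, some such hierarchy satisfies (H1) and (H2).*

**Proof:** Consider a nonempty family of disjoint clusters avoiding $r$, with union $W$. Call it *admissible* if

- $x_N(V\setminus W)\le\eta\,(1+\ell\ln(n/|W|))$ for every member $N$, and
- $x_N(N')\le\eta$ for all distinct members with $|N|\le|N'|$.

The first bound is smaller than $k$, so an admissible family has at least two members. If a largest member has size at least $|W|/\ell$, removing it preserves admissibility: each $x_N(V\setminus W)$ grows by at most $\eta$, and the bound grows by at least $\eta$. Repeating this, we *extract* an admissible subfamily in which every member is smaller than a $1/\ell$ fraction of the union.

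Every non-singleton cluster $S$ will be of one of two kinds.

- A *chain* has children $N_0,N_1,\dots$ with $x_{N_i}(N_0\cup\dots\cup N_{i-1})>\eta$ for $i\ge1$. Its anchor set is $D_{N_0}$, and $N_0$ is not a chain. Unless $S=V$, we have $|N_i|\le|S|/2$ for $i\ge1$.
- A *knot* has an admissible family of children, each smaller than $|S|/\ell$. Its anchor set is the intersection of $S$ with $j_S\ge0$ recorded cores, and $|D_S|\le(1-\delta)^{j_S}|S|$. Since $D_S\ne\emptyset$ and $\delta q=\ell$, we have $j_S<q$.

Below the children of $V$, any two consecutive steps down the hierarchy at least halve the cluster size. The depth is thus at most $2\ell+2\le3\ell$.

*Completion.* Start from the singletons. Repeatedly apply the first possible step below to the maximal clusters other than $\{r\}$.

1. Suppose two of them have $|N|\le|N'|$ and $x_N(N')>\eta$. If $N'$ is a chain, enlarge it by making $N$ its last child. Otherwise create the chain with children $N',N$.
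2. Suppose some nonempty family of them, with union $W$, has $x_N(V\setminus W)\le\eta$ for all its members. This family is admissible. Extract from it a knot $S$, with $D_S=S$ and $j_S=0$.
3. Make $V$ a chain with first child $\{r\}$, and stop.

To find the family in step 2, start with all these clusters and repeatedly remove a member that violates the inequality. If all are removed, the order of removal gives the chain in step 3. Steps 1 and 2 reduce the number of maximal clusters, so completion ends.

*Moving a witness to a knot.* Singletons have no witnesses. In a chain every closed family contains $N_0$, since otherwise its first member violates the definition. Thus (H1) holds at chains.

Let $X$ be a core of a chain that is not large. If all nonempty sets $X\cap N_i$ were large, Lemma 2.1(3) would show that $X$ meets $N_0$, and then $X$ would be large. So the witness moves to a child.

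If a witness at a knot $S$ is a core disjoint from $D_S$, apply Lemma 2.2 to it and the recorded cores. Repeating these moves, we reach a knot $S$ with one of the following:

- (a) two disjoint closed families;
- (b) a core $X$ that is not large but meets $D_S$.

*Update.* Delete all clusters properly containing $S$. In case (a), the family with the smaller union covers at most half of $S$, so it is admissible. Delete $S$ and extract a new knot from that family. In case (b), record $X$, replace $D_S$ by $D_S\cap X$, and recompute the legs of $S$. In both cases, run the completion again.

To count the updates, let $\omega(S)=(n/|S|)^{10}$ and

$$\Phi=\sum_{\text{knots }S}\omega(S)\,(1+j_S/q)\le2n^{11}.$$

The knots properly containing $S$ contribute at most $2\omega(S)\sum_{i\ge1}\ell^{-10i}\le\omega(S)/(2q)$. The change at $S$ gains at least $\omega(S)/q$ in either case, and completion deletes no knot. Hence each update increases $\Phi$ by at least $1/(2q)$. $\square$

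## 3 Regions and Random Arborescences

Fix a hierarchy from Theorem 2.3. We assume (H1) and (H2) until the end of Section 4.

Every hyperarc has a *main* copy and a *spare* copy. We use auxiliary hypergraphs $J$ on subsets of $V$. They consist of such copies, possibly with some heads deleted, and of *sources*, which have heads but no tail. A source enters every set it hits. We call $J$ *$t$-connected* if at least $t$ of its hyperarcs enter every nonempty subset of its nodes.

**Definition 3.1** *A* region *$P$ consists of a cluster $S_P$, a nonempty set $Y_P\subseteq S_P$, and a set $Z_P$ of* lost *hyperarcs. The set $Z_P$ includes every hyperarc that hits $Y_P$ and has its tail in $S_P\setminus Y_P$. Let $E_P$ be the main copies of the hyperarcs outside $Z_P$ with tail in $Y_P$. Let $\rho_P(X)$ count the members of $E_P$ entering $X$.*

*A list of node sets is* feasible *for $P$ if, for every nonempty $X\subseteq Y_P$, at most $\rho_P(X)$ of its members are disjoint from $X$.*

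Sublists of feasible lists are feasible. Throughout, regions have $|Z_P|\le9t\ell$; the proof of Lemma 4.2 checks this for all regions that arise. Since $12t\ell\le\lambda$,

$$\text{every nonempty }X\subseteq Y_P\text{ with }\rho_P(X)\le3t\ell\text{ is a core of }S_P. \tag{1}$$

A region $P$ is *intact* in $J$ if $J$ contains every $e\in E_P$ with all the heads $h(e)\cap Y_P$. A *leak* of $P$ is a member of $E_P$ that has, in $J$, a head outside $Y_P$.

An intact region is *tight* if exactly $t$ hyperarcs of $J$ enter $Y_P$, and only members of $E_P$ have both their tail and a head in $Y_P$. If $J$ is $t$-connected, the head sets in $J$ of these $t$ entering hyperarcs form a feasible list for $P$.

**Lemma 3.1** *Let $B$ be intact in a $t$-connected $J$. By deleting heads in $Y_B$ from hyperarcs outside $E_B$, we can keep $J$ $t$-connected and obtain a tight region $P$ with*

$$S_P=S_B,\qquad Y_P\subseteq Y_B,\qquad Z_P\supseteq Z_B,\qquad |Z_P|\le|Z_B|+t .$$

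*Moreover, $E_P$ consists of the members of $E_B$ with tail in $Y_P$.*

**Proof:** Delete such heads for as long as $J$ stays $t$-connected. Call a set *critical* if exactly $t$ hyperarcs enter it. Whenever $e\notin E_B$ still has a head $v\in Y_B$, it enters a critical set containing $v$. Some hyperarc enters $Y_B$, so some critical set meets $Y_B$. Let $X$ be a minimal such set, and put $Y_P=X\cap Y_B$.

Suppose $e\notin E_B$ has a head $v\in Y_P$, and let $X'\ni v$ be a critical set entered by $e$. By submodularity $X\cap X'$ is critical, so $X\subseteq X'$. Hence the tail of $e$ is not in $X$, and $e$ enters $X$.

A member of $E_B$ that enters $Y_P$ also enters $X$. Thus at most $t$, and hence exactly $t$, hyperarcs enter $Y_P$. Form $Z_P$ by adding to $Z_B$ those among them that belong to $E_B$. $\square$

**Lemma 3.2** *Let $A$ be a feasible list for $P$ with $|A|\le3t\ell$. There is a core $X\subseteq Y_P$ of $S_P$ such that $A$ stays feasible when any one set meeting $X$ is appended.*

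**Proof:** Let $f(X)$ be $\rho_P(X)$ minus the number of members of $A$ disjoint from $X$. This integer function is submodular, is nonnegative on nonempty subsets of $Y_P$, and vanishes at $Y_P$. Its nonempty zeros are cores by (1), so they pairwise intersect. They are therefore closed under intersection. Take $X$ to be the smallest one. $\square$

**Definition 3.2** *A* decomposition *of a region $R$ is a family of regions $P$, called* pieces*, with $S_P\subseteq S_R$, whose sets $Y_P$ partition $Y_R$. We require every cluster $N\subsetneq S_R$ that meets $Y_R$ to have an* owner*, that is, a piece $P$ with $N\subseteq S_P$ and $N\cap Y_P\ne\emptyset$.*

*A nonempty family of pieces, covering a node set $U$, is* isolated *if $x_{S_P}(Y_R\setminus U)\le3\eta/4$ for every member $P$.*

**Lemma 3.3** *Any two isolated families of a decomposition have a common piece.*

**Proof:** Let $\mathcal U$ be isolated and cover $U$. We prove two statements, by induction on size, for all clusters $N\subseteq S_R$ that meet $U$:

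- (i) if $|N|>1$, the children of $N$ that meet $U$ form a closed family;
- (ii) every owner of $N$ belongs to $\mathcal U$.

Both are clear for singletons, so let $|N|>1$.

For (i), let $M$ be a child meeting $U$ and let $P$ own $M$. By induction $P\in\mathcal U$. Consider the legs of $M$ with tail in $N\setminus U$. Those missing the core $Y_P\cap M$ weigh at most $\eta/8$. For the remaining legs there are two cases.

- If $S_P\ne M$, then $S_P\supseteq N$, so they all belong to $Z_P$.
- If $S_P=M$, those with tail in $Y_R$ weigh at most $3\eta/4$, and the others belong to $Z_R$.

The total is at most $\eta/8+3\eta/4+9t\ell\le\eta$, which proves (i).

For (ii), let $P$ own $N$. By Lemma 2.1(3), the children meeting the core $Y_P\cap N$ form a closed family. By (i) and (H1), one of them meets $U$. Since $P$ owns that child, $P\in\mathcal U$.

Now take two isolated families. If $|S_R|=1$, there is only one piece. Otherwise (i) and (H1) give a child of $S_R$ that meets both covered sets. By (ii), an owner of this child lies in both families. $\square$

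Below, an arborescence *on the pieces* has the pieces as its nodes and an arbitrary root. Each of its arcs $(P',P)$ is labelled by a leg of $S_P$ with tail in $Y_{P'}$. Arcs of the same arborescence may share a label.

**Lemma 3.4** *There is a randomized procedure* Sample *whose input is a decomposition of a region $R$, a feasible list $A_P$ of at most $t$ sets for each piece, and a number $s\le2t$. Unless it fails, it returns $s$ arborescences on the pieces such that:*

1. *no label occurs in two of them, or in the output of an earlier call;*
2. *for each piece $P$, the list $A_P$ together with the head sets of the labels of the arcs entering $P$ is feasible.*

*Suppose each node lies in $Y_R$ for at most $9\ell$ calls with $|S_R|>1$. Then with probability at least $1/2$ no call fails, even if the calls are chosen adaptively.*

**Proof:** We build the arborescences one after another. For each, we grow a digraph on the pieces in rounds, starting without arcs. Whenever an arc into $P$ is added, the head set of its label is appended to the list of $P$. Each digraph takes at most $\ell$ rounds, and a piece gains at most one arc per round. So no list grows beyond $3t\ell$.

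*One round.* An *initial component* is a strong component that no arc enters. Its *basin* consists of the pieces reachable from it and from no other initial component. Basins are disjoint, so by Lemma 3.3 at most one of them contains an isolated family.

Order the pieces of each other basin as $P_1,P_2,\dots$ so that

$$x_{S_{P_j}}\Big(Y_R\setminus\bigcup_{i\ge j}Y_{P_i}\Big)>3\eta/4\qquad\text{for all }j. \tag{2}$$

This is possible because the family of pieces not yet ordered is never isolated. The *candidates* of $P_j$ are the legs counted in (2) that were not drawn in any earlier round and that hit the core given by Lemma 3.2 for the current list of $P_j$.

Now *draw* each hyperarc with tail in $Y_R$ independently, with probability $\pi=\eta/(144kt\ell^2)$. For each $P_j$, add an entering arc labelled by a drawn candidate. Fail if there is none. All lists stay feasible.

By induction on $j$, each $P_j$ becomes reachable from outside its basin, and hence from another old initial component. Therefore all new initial components but at most one contain at least two old ones. Their number drops from $c$ to at most $(c+1)/2$. After at most $\ell$ rounds only one is left, and the digraph contains an arborescence. Properties 1 and 2 hold by construction.

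*Failure probability.* Each hyperarc takes part in at most $9\ell\cdot2t\ell=18t\ell^2$ rounds. Give it this many independent coins in advance, and reveal one in each of its rounds.

For a cluster $S$, the legs with at least one successful coin have expected weight at most $18t\ell^2\pi k=\eta/8$. By the Chernoff bound, this weight exceeds $\eta/4$ with probability at most $e^{-\eta/24}$. If this happens for none of the at most $2n$ clusters, every candidate set has weight at least $3\eta/4-\eta/8-\eta/4$. It then has at least $\eta/4$ members.

Candidates are determined before the coins of the round are revealed. A set of at least $\eta/4$ candidates thus has no drawn member with probability at most $e^{-\pi\eta/4}\le e^{-C\ell/576}$. There are at most $18nt\ell^2\le18\ell^24^\ell$ candidate sets in total, and $\eta\ge C\ell^5$. For large $C$, a union bound finishes the proof. $\square$

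## 4 Proof of Theorem 1.4

A main copy that joins two pieces cannot also be used inside a piece. The next lemma uses spare copies to make all but a few such joins unnecessary.

**Lemma 4.1** *Let $B$ be intact and without leaks in a $t$-connected $J$. Suppose that $|S_B|>1$, or that we are given a region $P_0$, tight in $J$, obtained from $B$ by Lemma 3.1. With one call of* Sample *we can find a decomposition of $B$ and a $t$-connected $J'$ such that:*

1. *$J'$ arises from $J$ by deleting heads from members of $E_B$ and adding spare copies of new labels, with tails and heads in $Y_B$;*
2. *every piece $P$ other than $P_0$ has $S_P\subsetneq S_B$, $Z_P\supseteq Z_B$ and $|Z_P|\le|Z_B|+t$, and is intact in $J'$ with at most $t$ leaks;*
3. *if $P_0$ is given, it is a piece, and it is tight and without leaks in $J'$.*

**Proof:** *Choosing the pieces.* Work on a scratch copy $J''$ of $J$, starting with the piece $P_0$ if it is given. Scan the clusters $N\subsetneq S_B$ that meet $Y_B$ in order of decreasing size. If $N$ meets a piece already chosen, that piece owns it. Otherwise apply Lemma 3.1 in $J''$ to the region $(N,\,Y_B\cap N,\,Z_B)$, and take the result as a new piece.

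This region is still intact when we reach it, because earlier applications concerned clusters that contain $N$ or are disjoint from it. Heads in earlier pieces are not touched. Since singletons are scanned too, we get a decomposition. Every piece is tight in the $t$-connected $J''$.

*Defining $J'$.* Call Sample with empty lists and $s=2t$. Start from $J'=J$. From each $e\in E_B$, delete all heads outside the piece that contains its tail. Add the spare copy of each label $e$, with the heads $h(e)\cap Y_P$ for each piece $P$ entered by an arc labelled $e$.

We will *restore* some members of $E_B$, giving them back their heads in $J$. At any stage, call a nonempty set $X$ *deficient* if fewer than $t$ hyperarcs of $J'$ enter it. Such a set meets $Y_B$. Let $X^+$ be the union of $X$ and the pieces it meets. We use the following count twice.

($*$) Suppose $t$ hyperarcs have no tail in $X^+$, and each either hits $X$ in $J'$ or is charged to a piece meeting $X$. If every piece $P$ receives at most $\rho_P(X\cap Y_P)$ charges, then $X$ is not deficient.

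Indeed, the hyperarcs counted by the numbers $\rho_P(X\cap Y_P)$ are distinct, enter $X$ in $J'$, and have their tails in $X^+$. They make up for the charged ones.

*Claim A. Any two deficient sets intersect. If $P_0$ is given, each of them meets $Y_{P_0}$.*

Let $X$ be deficient, and suppose that $t$ of the arborescences are rooted at pieces disjoint from $X$. Each has an arc from a piece disjoint from $X$ to a piece $P$ meeting $X$. Take the spare copy of its label, and charge it to $P$ if it misses $X$. By Lemma 3.4, ($*$) applies, a contradiction.

So $X$ meets the root pieces of more than $t$ of the $2t$ arborescences. Two deficient sets therefore meet a common piece $P$. Their intersections with $Y_P$ are cores by (1), so they intersect. Finally, no leg of $S_{P_0}=S_B$ has its tail in $Y_B$, so $P_0$ is the root of every arborescence.

*Claim B. For every deficient $X$, some unrestored $e\in E_B$ hits $X$ in $J$, misses $X$ in $J'$, and has its tail in a piece disjoint from $X$.*

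Take $t$ hyperarcs that enter $X^+$ in $J''$. Any of them that misses $X$ in $J''$ enters, in $J''$, a piece $P$ meeting $X$. Charge it to $P$. Since $P$ is tight in $J''$, it receives at most $\rho_P(X\cap Y_P)$ charges. By ($*$), one of the $t$ hyperarcs hits $X$ in $J''$, and hence in $J$, but not in $J'$. It is as claimed.

*Restoring connectivity.* Let $c$ be the least number of hyperarcs of $J'$ entering a nonempty set, and suppose $c<t$. By Claim A and submodularity, there is a smallest set $X$ that attains $c$. Restore the hyperarc $e$ of Claim B, and let $Q$ be the piece containing its tail. Repeat until $c\ge t$.

A set $X'$ that still attains $c$ after this step contains $X$. So either $X'$ contains the tail of $e$, or $e$ already hit $X'$ when all its heads were in $Y_Q$. In both cases $X'$ meets $Y_Q$. Hence $Q$ is not used again until $c$ increases.

Each piece thus gets at most $t$ leaks, and by Claim A the piece $P_0$ gets none. Compared with $J$, no head was added in $Y_{P_0}$, so $P_0$ stays tight. $\square$

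**Lemma 4.2** *Let $R$ be a region with $|Z_R|\le3t\cdot\mathrm{depth}(S_R)$, and let $A_1,\dots,A_t$ be a feasible list for it. Unless* Sample *fails, we can find disjoint sets $F_1,\dots,F_t$, consisting of members of $E_R$ and spare copies of new labels, such that $F_i$ contains a path from $A_i\cap Y_R$ to every node of $Y_R$.*

**Proof:** We use induction on $|S_R|$. If $|S_R|=1$, feasibility says that every $A_i$ contains the node, and empty sets $F_i$ suffice.

Otherwise let $J$, on the node set $Y_R$, consist of $E_R$ and of $t$ sources with head sets $A_1,\dots,A_t$, with all heads restricted to $Y_R$. By feasibility, $J$ is $t$-connected.

*Step 1: making all pieces tight and free of leaks.* Apply Lemma 4.1 to $R$ without $P_0$, replace $J$ by $J'$, and call all pieces *open*. While there is an open piece $B$, do the following.

1. Add its at most $t$ leaks to $Z_B$. They stay in $J$ but leave $E_B$.
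2. Apply Lemma 3.1 to $B$, obtaining a tight region $P_0$.
3. Apply Lemma 4.1 to $B$ and $P_0$. Replace $J$ by $J'$ and $B$ by its pieces. The piece $P_0$ is *finished*, and the others are open.

Only heads in $Y_B$ change. So the other pieces stay intact, stay tight if they were, and gain no leaks. Every cluster owned by $B$ is owned by one of the new pieces, so we still have a decomposition of $R$. New open pieces have strictly smaller clusters, so the loop ends.

We check that an open piece whose cluster has depth $j$ has at most $3tj-2t$ lost hyperarcs. This holds for the first pieces, which lose at most $t$ more than $R$ and are deeper. Processing $B$ adds at most $2t$. So the resulting pieces have at most $3tj$ lost hyperarcs, and the open ones among them have depth at least $j+1$.

Thus all regions have at most $9t\ell$ lost hyperarcs. Every finished piece $P$ satisfies the bound on $|Z_P|$ in the lemma, and has $S_P\subsetneq S_R$ and $E_P\subseteq E_R$.

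*Step 2: connecting the pieces.* For each piece $P$, let $A_P$ list the head sets in $J$ of the $t$ hyperarcs entering it. Call Sample with these lists and $s=t$. Let $Q_1,\dots,Q_t$ be the roots of the arborescences, possibly with repetitions.

Contract each piece of $J$ to a node. The result is $t$-connected, and stays so if we add a sink with one arc from each $Q_i$. Menger's theorem gives $t$ hyperarc-disjoint paths that start with the sources and end at $Q_1,\dots,Q_t$. We may assume that no path repeats a piece. Renumber the arborescences so that path $i$ starts with source $i$ and ends at $Q_i$.

*Step 3: recursion.* Define the $i$-th *entry* of a piece $P$ as follows. If path $i$ visits $P$, it is the head set in $J$ of the hyperarc by which the path arrives. Otherwise it is the head set of the label of the arc entering $P$ in arborescence $i$.

The $t$ entries of $P$ form a sublist of the feasible list in Lemma 3.4(2). Apply induction to $P$ and its entries, obtaining sets $F_{1,P},\dots,F_{t,P}$.

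Let $F_i$ consist of the copies on path $i$, the spare copies of the labels of arborescence $i$, and all the sets $F_{i,P}$. Once $F_i$ reaches the $i$-th entry of a piece, it reaches the whole piece. So it reaches the pieces of path $i$ in order, ending with $Q_i$. It then reaches all other pieces along arborescence $i$.

It remains to check disjointness. A main copy on a path has, in $J$, a head outside the piece of its tail. There are no leaks, so it belongs to no $E_P$ and is not used in the recursion. The paths are disjoint, and so are the sets $E_P$. By Lemma 3.4(1), each spare copy comes from a single sampled arborescence. It is used either on one path or for that arborescence alone. $\square$

**Proof of Theorem 1.4:** Apply Lemma 4.2 to the region $(V,V,\emptyset)$ with $A_1=\dots=A_t=\{r\}$. This list is feasible because $k\ge t$. We obtain $t$ spanning sets that use each of the two copies of a hyperarc at most once.

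For a node $v$ and a cluster $S\ni v$, at most three calls of Sample concern a region with cluster $S$ that contains $v$. One occurs when the region is an open piece, and two occur in its own application of Lemma 4.2. Since $v$ lies in at most $3\ell$ non-singleton clusters, Lemma 3.4 gives success with probability at least $1/2$. With Theorem 2.3, this proves existence.

For the algorithm, run the same procedure with the current hierarchy of Theorem 2.3, which may violate (H1) or (H2). These properties were used in three places, and in each a violation yields a witness.

- Lemma 3.2 and the restoring step of Lemma 4.1 need a unique minimal set. We compute all minimal sets by one minimum cut computation per node. If two are disjoint, the proofs exhibit two disjoint cores of one cluster, and one of them is not large.
- Sample needs the cores from Lemma 3.2 to be large. We test this directly.
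- Sample needs at most one basin to contain an isolated family. If the ordering (2) gets stuck in two basins, we have disjoint isolated families covering sets $U$ and $U'$. The proof of Lemma 3.3 applies (H2) only to sets $Y_P\cap N$, and (H1) only to the families of children that meet $U$, $U'$ or some $Y_P$. Checking all of these gives a witness.

Each run thus takes polynomial time and, with probability at least $1/2$, returns the spanning sets or a witness. Given a witness we update the hierarchy, and after any unsuccessful run we restart with fresh coins. By Theorem 2.3, the expected number of runs is polynomial. $\square$

## 5 Proof of Theorems 1.1 and 1.3

**Proof of Theorem 1.1:** Assume $k^*\ge1$. For each node $v$ and each weight $p$ of an edge leaving it, let $(v,p)$ be the hyperarc with tail $v$ and heads $\{u:(v,u)\in E,\ w(v,u)\le p\}$. Maximize $\kappa$ over $y\ge0$, subject to

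$$\begin{array}{ll}\displaystyle\sum_{(v,p)\text{ enters }X}y(v,p)\ge\kappa&\text{for all }\emptyset\ne X\subseteq V\setminus\{r\},\\[3mm]\displaystyle\sum_p p\,y(v,p)\le b(v)&\text{for all }v\in V.\end{array}$$

This linear program is solvable in polynomial time, and its optimum satisfies $k^*\le\kappa<\infty$. Define nonnegative integer multiplicities $z$ by

$$\sum_{p'\ge p}z(v,p')=\Big\lceil\frac\varepsilon2\sum_{p'\ge p}y(v,p')\Big\rceil .$$

The hyperarcs of $v$ that enter a given set are those with power above a threshold. So the hypergraph with multiplicities $z$ is $k$-outconnected from $r$, where $k=\lceil\varepsilon\kappa/2\rceil$. Summation by parts gives

$$\sum_p p\,z(v,p)\le\frac\varepsilon2\,b(v)+w_{\max}(v). \tag{3}$$

To make the hypergraph small, let $g=\max\{1,\lfloor k/(2n^2)\rfloor\}$ and $k'=\lceil k/(2g)\rceil=O(n^2)$. Replace each multiplicity by $\min\{\lfloor z/g\rfloor,k'\}$. There are at most $n^2$ distinct hyperarcs, so the result is $k'$-outconnected and has $O(n^4)$ hyperarcs.

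Theorem 1.4 gives $\Omega(k'/\log^7n)$ spanning sets. Choose an arborescence inside each, and use it for $g$ rounds. This gives $\Omega(\varepsilon k^*/\log^7n)$ rounds. Hyperarc $(v,p)$ is used at most $2z(v,p)$ times, so (3) gives the energy bound. $\square$

**Proof of Theorem 1.3:** Take a CNF formula $\varphi$ with variables $\xi_1,\dots,\xi_a$, and an integer $K$. Build the following digraph.

- There are $K$ *rows*. Row $i$ has junctions $u_{i,0},\dots,u_{i,a}$. Two directed paths, labelled $\xi_j$ and $\neg\xi_j$, lead from $u_{i,j-1}$ to $u_{i,j}$. Each has $K$ inner nodes. The root has an edge to every $u_{i,0}$.
- There are $K$ *hubs*. Every $u_{i,a}$ has an edge to every hub, and every hub has an edge to every row node.
- For each row $i$ and clause $\gamma$ there is a sink $s_{i,\gamma}$. Its in-neighbors are the inner nodes of the paths of row $i$ labelled by literals of $\gamma$.

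All weights are $1$. The root has battery $K$, and all other batteries are $1$.

Suppose $\varphi$ has a satisfying assignment. In round $i$, the message travels along row $i$, using the paths of the false literals. Hub $i$ then sends it to all row nodes. Finally, in every row, the $i$-th inner node of each path of a true literal transmits. This reaches all sinks. No node other than $r$ transmits twice, so $k^*\ge K$.

Suppose $\varphi$ is unsatisfiable, and take any arborescence. Its path to a hub of least depth traverses some row $i$, using one literal's path for every variable. The assignment that makes these literals false violates a clause $\gamma$. So all in-neighbors of $s_{i,\gamma}$ transmit in this round. If their batteries are smaller than $2$, no other round can reach $s_{i,\gamma}$.

We have $n=O(K^2|\varphi|)$. Taking $K=|\varphi|^{\lceil1/\varepsilon\rceil}$ gives $K\ge n^{1/2-\varepsilon}$ for all large formulas. $\square$

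This digraph is $K$-connected from $r$: deleting fewer than $K$ non-root nodes leaves a whole row, a hub, and an in-neighbor of every sink. For $\varphi=\xi_1\wedge\neg\xi_1$ it has $O(K^2)$ nodes, and any two of its arborescences share an internal node other than $r$. Hence "twice" cannot be replaced by "once" in Corollary 1.5.

## 6 Conclusions

In directed networks with omnidirectional antennas, integral broadcast lifetime is hard to approximate within a polynomial factor when batteries may be exceeded by a factor below $2$. It has a polylogarithmic approximation for every fixed factor above $2$.

We have not optimized the exponent $7$ or the running time. A logarithmic loss is to be expected, since the case in which all tails equal $r$ is the packing of set covers [9]. The main remaining question is whether Theorem 1.4 holds with $\Omega(k/\log n)$ spanning sets.
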